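# Global Empirical Sensitivity in Nearly Linear Time: Differential Privacy with Unrestricted Joins and Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Zhou gave two private mechanisms for linear statistics of positive relational algebra queries. One has error governed by the global empirical sensitivity $\widetilde{GS}$, but takes exponential time. The other takes polynomial time, but pays for the universal empirical sensitivity $\widetilde{US}$. Once the query contains a projection, $\widetilde{US}$ can exceed $\widetilde{GS}$ by a factor linear in the number of participants. Later polynomial-time guarantees for general queries improved the logarithmic factors and kept this dependence.

We give an $\epsilon$-differentially private mechanism that, for every fixed positive counting query, has error $O(\widetilde{GS}\log\log\widetilde{GS}/\epsilon)$. Its expected running time is $\widetilde O(L/\epsilon^2)$, where $L$ is the size of the annotated query result. As a function of $\widetilde{GS}$, this error is optimal even with unlimited time. For arbitrary annotations in disjunctive normal form, the same holds with $\widetilde{GS}$ multiplied by $O(\log^2L)$. We also show that a factor $\Omega(\log L)$ is then unavoidable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

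## 1 Introduction

Differential privacy [2] requires a released answer to hide the presence of each participant. In a relational database, one participant can take part in arbitrarily many join results, so noise calibrated to the worst case is useless. The recursive mechanism of Chen and Zhou [1] adapts the noise to the database at hand. Their main theorem bounds its error by $O(G\log G/\epsilon)$, where $G=\widetilde{GS}$ for an exponential-time implementation, and $G=O(\widetilde{US})$ for a polynomial-time implementation on a fixed query. This paper obtains a bound better than the first in nearly linear time.

### 1.1 Motivation

The quantity $\widetilde{GS}$ is the largest change that one withdrawal can cause in any sub-database. The quantity $\widetilde{US}$ charges a participant for every output tuple that it can affect, even if it can never affect many of them at once.

For example, count the nodes of a graph that have at least one neighbor, under node privacy. Here $\widetilde{US}$ is one plus the maximum degree. But the nodes that become isolated when one node withdraws are pairwise non-adjacent. Hence $\widetilde{GS}\le 6$ on every unit disk graph. On the complete graph with $n$ nodes, $\widetilde{GS}=2$ while $\widetilde{US}=n$.

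Running time is a second obstacle. The mechanisms of [1, 6] solve linear programs exactly, which limits their scalability [13]. An ordinary approximate solver does not help. Privacy needs an additive error comparable to the contribution of one participant, and this can mean a relative error of $1/n$.

### 1.2 Contributions

The main result is Theorem 4. It combines the first three items below.

1) We prove that the linear relaxation of [1] overestimates the effect of withdrawals by a constant factor for a fixed query, and by $O(\log^2L)$ in disjunctive normal form (DNF). This replaces $\widetilde{US}$ by $\widetilde{GS}$ (Theorem 2).

2) We give a framework that keeps pure differential privacy when the relaxation is solved only up to a perturbation of its threshold (Theorem 1).

3) We give a solver of this kind that runs in nearly linear time (Theorem 3). For subgraph counting, where $\widetilde{GS}=\widetilde{US}$, the running time is our main gain.

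4) We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time mechanism loses a logarithmic factor on DNF annotations, and more than any polylogarithmic factor on unrestricted ones (Theorem 5).

Figure 1 compares the guarantees.

| Mechanism | Error | Time |
|---|---|---|
| Recursive, general [1] | $O(\widetilde{GS}\log\widetilde{GS}/\epsilon)$ | exponential |
| Recursive, efficient [1] | $O(\widetilde{US}\log\widetilde{US}/\epsilon)$ | exact linear programs |
| R2T and its successor [6] | $\widetilde{US}/\epsilon$ or more, times logarithmic or doubly logarithmic factors | exact linear programs |
| Shifted inverse [7], range of size $U$ | $DS(O(\log U/\epsilon))=O(\widetilde{GS}\log U/\epsilon)$ | superpolynomial in general |
| **This paper** | $O(\widetilde{GS}\log\log\widetilde{GS}/\epsilon)$ | $\widetilde O(L/\epsilon^2)$ expected |

*Figure 1: Stated guarantees for a fixed positive counting query and constant failure probability. $DS$ is defined in Section 3. Logarithms are read as at least 1, and $\widetilde O$ hides logarithmic factors. As in [1], the time to evaluate the query itself is excluded.*

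## 2 Preliminaries

### 2.1 Privacy and Utility

A mechanism is *$\epsilon$-differentially private* if passing to a neighboring input changes the probability of any set of outputs by a factor of at most $e^\epsilon$. It is *$(a,\beta)$-accurate* on an input if its error exceeds $a$ with probability at most $\beta$. We assume $0<\epsilon\le1$ and $0<\beta\le1/2$.

The distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. We write $x_+=\max\{x,0\}$, and $|y|$ for the $\ell_1$ norm. In upper bounds on time, a real arithmetic operation, exponential, logarithm or noise sample costs one step. The running time is not part of the released output.

### 2.2 Sensitive $K$-Relations

We use the model of [1]. A *sensitive $K$-relation* $(P,R)$ has a finite set $P$ of participants and finitely many tuples. Each tuple $t$ carries an expression $R(t)$, a binary tree of $\wedge$ and $\vee$ over variables in $P$. Constants are simplified away, except that a whole expression may be True. Absent tuples have expression False.

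The *witnesses* of an expression are vectors in $\mathbb N^P$, defined as follows.

- False has none, True has the zero vector, and a variable has its unit vector.
- A witness of $E\vee E'$ is a witness of $E$ or of $E'$.
- A witness of $E\wedge E'$ is the sum of a witness of $E$ and a witness of $E'$.

Thus $E$ is true on $A\subseteq P$ exactly when some witness is supported in $A$. A set $T$ *kills* $E$ if $E$ is false on $P\setminus T$. For $y\in\mathbb R_{\ge0}^P$, put
$$\lambda_E(y)=\min\{\langle c,y\rangle: c\text{ is a witness of }E\},\qquad \lambda_t=\lambda_{R(t)},$$
with $\min\emptyset=\infty$. By induction on $E$, the relaxation $\phi$ of [1] satisfies $\phi_E(\mathbf 1-y)=(1-\lambda_E(y))_+$ on $[0,1]^P$. Two expressions are *equivalent*, written $\sim$, if these functions agree.

The relations $(P_1,R_1)$ and $(P_1\cup\{p\},R_2)$, with $p\notin P_1$, are *neighbors* if $R_1(t)\sim R_2(t)_{|p\to\mathrm{False}}$ for every $t$.

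### 2.3 Empirical Sensitivities

A linear query assigns a weight $q(t)\ge0$ to each tuple. For a counting query all weights are 1. Let $F(A)$ be the total weight of the tuples that are true on $A$, so that the true answer is $F(P)$. The two sensitivities of [1] are
$$\widetilde{GS}=\max_{p\in A\subseteq P}\big(F(A)-F(A\setminus\{p\})\big),\qquad 
\widetilde{US}=\max_{p\in P}\sum_{t:\,R(t)\not\sim R(t)_{|p\to\mathrm{False}}}q(t).$$
They satisfy $\widetilde{GS}\le\widetilde{US}$.

## 3 Problem Formulation

We want to release $F(P)$ privately, with no prior bound on the answer or on any sensitivity. Our error bound uses a measure finer than $\widetilde{GS}$.

**Definition 1.** The *down sensitivity* and the *mean down sensitivity* at depth $r$ are
$$DS(r)=\max_{|T|\le r}\big(F(P)-F(P\setminus T)\big),\qquad 
\overline{DS}(r)=\max_{\mathbb E|T|\le r}\mathbb E\big[F(P)-F(P\setminus T)\big].$$
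The second maximum ranges over random subsets $T\subseteq P$.

Withdrawing participants one at a time gives $\overline{DS}(r)\le r\,\widetilde{GS}$. Also $\overline{DS}(cr)\le c\,\overline{DS}(r)$ for $c\ge1$, since we may replace $T$ by the empty set with probability $1-1/c$.

Let $L\ge2$ bound $|P|$ plus the total size of the expressions. We use four more parameters, each taken to be at least 1:

- $d$, the largest $|c|$ over all witnesses $c$;
- $m$, the largest number of witnesses of one tuple;
- $S$, the largest entry of a witness, which is the maximum $\phi$-sensitivity of [1];
- $h$, the largest depth of an expression.

None of them needs to be public. Balancing a chain of equal operators does not change the witnesses. So DNF annotations have $S=1$, $d,m\le L$ and $h=O(\log L)$. By a *fixed query* we mean a fixed positive relational algebra query on tables whose rows are annotated with conjunctions of $O(1)$ participants. It has $d,S=O(1)$ and $h=O(\log L)$.

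## 4 The Mechanism Framework

All proofs appear in the appendix.

### 4.1 The Relaxation

For $y\ge0$, $\tau>0$ and $r\ge0$, define
$$\Psi(y)=\sum_tq(t)(1-\lambda_t(y))_+,$$
$$X(\tau)=\min_{y\ge0}\big(\Psi(y)+\tau|y|\big),\qquad g(r)=\max_{y\ge0,\ |y|\le r}\big(F(P)-\Psi(y)\big).$$
The vector $y$ is a fractional withdrawal, and $g$ is a relaxed down sensitivity. The quantity $X$ is the one in [1], with its index allowed to be fractional.

**Lemma 1.** *Let $\tau,r>0$.*

(a) *$X$ is nondecreasing and at most $F(P)$. If a participant is added, then $X(\tau)$ increases by an amount in $[0,\tau]$.*

(b) *$g$ is nondecreasing, and $g(cr)\le c\,g(r)$ for $c\ge1$.*

(c) *If $g(r)\le\tau r$, then $F(P)-X(\tau)\le\tau r$.*

(d) *If $X(3\tau)-X(2\tau)\le\tau r$, then $F(P)-X(3\tau)\le g(r)$ and $X(3\tau(1+1/r))\le X(3\tau)+3\tau$.*

We access $X$ only through the following interface.

**Definition 2.** A *solver of cost $W$* is a deterministic algorithm that, given $0<\sigma<\sigma'\le2\sigma$, returns a number
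$$\mathrm{Solve}(\sigma,\sigma')\in[X(\sigma)-\sigma,\ X(\sigma')]$$
in time $W\sigma^2/(\sigma'-\sigma)^2$.

The output of a solver need not have low sensitivity, because $X(\sigma')-X(\sigma)$ can be much larger than $\sigma$.

### 4.2 A Test with a Shrinking Window

We look for a threshold near which $X$ is almost flat. Fix a public scale $\theta>0$, and set
$$\alpha=\epsilon/60,\qquad \tau_i=2^{i-1}\theta,\qquad \rho_i=\lceil(2/\alpha)\ln(4i/\beta)\rceil\qquad(i\ge1).$$
For an integer $\nu<0$, $\mathrm{Test}_i(\nu)$ fails. For an integer $\nu\ge0$, let
$$s_\nu=\frac{\rho_i}{\rho_i+\nu},\qquad a_\nu=(2-s_\nu)\tau_i,\qquad b_\nu=(3+s_\nu)\tau_i .$$
Then $\mathrm{Test}_i(\nu)$ passes exactly when
$$\mathrm{Solve}(b_{\nu+1},b_\nu)-\mathrm{Solve}(a_\nu,a_{\nu+1})\le\nu\tau_i .$$
Increasing $\nu$ raises the tolerance and also shrinks the window $[a_\nu,b_\nu]$. The larger tolerance absorbs the change of one participant, and the smaller window absorbs the solver's error.

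**Lemma 2.** *If $\mathrm{Test}_i(\nu)$ passes on a relation, then $\mathrm{Test}_i(\nu+10)$ passes on each of its neighbors.*

**Lemma 3.** (a) *If $\mathrm{Test}_i(\nu)$ passes, then $X(3\tau_i)-X(2\tau_i)\le(\nu+4)\tau_i$.*

(b) *If $r>0$, $g(r)\le\tau_ir$ and $\nu\ge r+2$, then $\mathrm{Test}_i(\nu)$ passes.*

### 4.3 The Mechanism

The mechanism scans the thresholds with the sparse vector technique [16].

1. Let $\xi_0,\xi_1,\dots$ be independent, with $\Pr[\xi_i=j]=(1-e^{-\alpha})e^{-\alpha j}$ for $j=0,1,\dots$. They are drawn when needed. Put $\nu_i=\rho_i+\xi_i-\xi_0$.
2. Find the first $I\ge1$ for which $\mathrm{Test}_I(\nu_I)$ passes.
3. Compute $X^*=\mathrm{Solve}\big(3\tau_I,\ 3\tau_I(1+\tfrac1{\nu_I+4})\big)$. Release $X^*+Y$, where $Y\sim\mathrm{Lap}(18\tau_I/\epsilon)$.

**Theorem 1.** *With any solver of cost $W$, the mechanism is $\epsilon$-differentially private. For every $J\ge1$ with $\tau_J\ge g(1)$, it is $(5g(\rho_J)+\theta\rho_1/4,\ \beta)$-accurate and has expected running time $O(WJ\rho_J^2)$.*

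## 5 The Efficient Mechanism

It remains to bound $g$ and to supply a solver.

### 5.1 Rounding the Relaxation

The analysis in [1] bounds partial derivatives one tuple at a time, which leads to $\widetilde{US}$. We instead round a fractional withdrawal to one random set of participants that serves all tuples together. Let
$$\kappa=\min\{d,\ 4S\ln(2m)\ln(6d)\}.$$

**Theorem 2.** *For every $r>0$,*
$$g(r)\le\kappa\,\overline{DS}(r)\le\kappa r\,\widetilde{GS}\qquad\text{and}\qquad g(r)\le Sr\,\widetilde{US}.$$
*If every expression is a conjunction of distinct variables, then also $g(r)\le4\,DS(\lceil r\rceil)$.*

### 5.2 Computation Cost

The dual of $X(\sigma)$ distributes the weight of each tuple among its witnesses, with load at most $\sigma$ on each participant. We solve it with exponential prices, following [19, 20]. The solver may exceed the capacities slightly, but it loses only an additive $\sigma$ in value.

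Tuples annotated True add a constant to $X$, so we set them aside and add their weight at the end. We may then assume $n=|P|\ge1$. Put
$$\eta=\sigma'/\sigma-1,\qquad\zeta=\eta/8,\qquad N=\lceil(2+\ln n)/\zeta^2\rceil,\qquad u=e^{3\zeta}\sigma/N .$$
Start with value $V=0$ and loads $z=0$. Throughout round $j=1,\dots,N$, the price of participant $p$ is determined by its current load:
$$y_p=\tfrac1n\exp\big(\zeta(\lfloor z_p/u\rfloor-j)\big).$$
In each round, visit every tuple $t$ and give it a fresh budget $q(t)/N$. While its budget is positive and $\lambda_t(y)<1$, perform the following step.

- Choose a witness $c$ of $R(t)$ minimizing $\langle c,y\rangle$.
- Let $x$ be the smaller of $u/S$ and the remaining budget.
- Subtract $x$ from the budget, add $x$ to $V$, and add $xc$ to $z$.

After the last round, return $V$.

**Theorem 3.** *This algorithm is a solver of cost $O(hSL\log L)$.*

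### 5.3 The Main Theorem

**Theorem 4.** *For all $\epsilon,\beta,\theta$ as above, there is an $\epsilon$-differentially private mechanism for nonnegative linear queries on sensitive $K$-relations with the following guarantee. For a given input, put*
$$\Delta=\min\{\kappa\,\widetilde{GS},\ S\,\widetilde{US}\},\qquad J=1+\lceil\log_2\max\{1,\Delta/\theta\}\rceil,\qquad\rho=\frac1\epsilon\ln\frac{4J}\beta .$$
*With probability at least $1-\beta$, the error is*
$$O\Big(\min\{\kappa\,\overline{DS}(\rho),\ \Delta\rho\}+\frac\theta\epsilon\log\frac1\beta\Big).$$
*The expected running time is $O(J\rho^2hSL\log L)$. If every expression is a conjunction of distinct variables, as in subgraph counting, the minimum may be replaced by $DS(\lceil\rho\rceil)$.*

For a fixed counting query, take $\theta=1$. Then $\kappa=O(1)$ and $J=O(\log L)$, which gives the last row of Figure 1. The example of Section 1.1 is answered with error $O(1/\epsilon)$ on every unit disk graph, whatever its degrees. For counting with arbitrary DNF annotations, $\kappa=O(\log^2L)$ and the time is still $\widetilde O(L/\epsilon^2)$.

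## 6 Lower Bounds

The double logarithm is necessary. This is known [8], and we record the packing argument in our notation.

**Lemma 4.** *For every $\epsilon$-differentially private counting mechanism and every integer $J\ge6$, there is a relation with $d=1$ and $4^J<\widetilde{GS}\le16^J$ on which, with probability at least $1/2$, the error is at least $\frac12\widetilde{GS}\lfloor\ln(J/2)/\epsilon\rfloor$.*

The factor $\kappa$ is a computational cost. Let $\Gamma$ be nondecreasing. A mechanism that takes $\epsilon$ as input has *overhead $\Gamma$* on a class of relations if it is $\epsilon$-differentially private on that class and $(\Gamma(L)/\epsilon,1/10)$-accurate whenever $\widetilde{GS}\le1$. Constant overhead is possible in exponential time [1].

**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a constant $c>0$ such that no mechanism with expected running time polynomial in its input length and $1/\epsilon$ has either of the following:*

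(a) *overhead $c\ln L$ on DNF relations;*

(b) *overhead $2^{(\log L)^{1-\gamma}}$ on all relations, for some fixed $0<\gamma<1$.*

## 7 Related Work

Node privacy was developed concurrently in [1, 3, 4]. Raskhodnikova and Smith [5] studied Lipschitz extensions based on down sensitivity. Their generalized exponential mechanism selects a threshold at doubly logarithmic cost, so the double logarithm alone is not new here.

The closest work on general queries is by Dong, Fang, Yi, Tao and Machanavajjhala [6]. They obtain an optimal doubly logarithmic ratio for joins without projection. With projection, their guarantee uses an indirect sensitivity, which is at least $\widetilde{US}$. For DNF annotations, their truncation program is essentially the dual of $X$. Our contribution is the analysis of this program and its private approximate solution.

The shifted inverse mechanism [7] handles all monotone queries with finite range, and Linder et al. [11] extend it to arbitrary black-box functions and prove query lower bounds. These mechanisms achieve bounds in terms of $DS$, which can be smaller than $\overline{DS}$, but take superpolynomial time in general. Polynomial-time variants for particular aggregates, including distinct counts, appear in [7]. Brown et al. [12] treat monotone statistics in a distributional setting. We know of no earlier polynomial-time bound in terms of $\widetilde{GS}$ that covers all fixed positive queries.

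Several special cases have their own algorithms. Kalemaj et al. [10] relate a linear program to down sensitivity for the number of connected components. Knop and Steinke [9] count distinct elements, the case $d=1$; their linear-time variant may lose half of the answer. Aden-Ali et al. [14] give node-stable projections onto bounded-degree graphs, and Bobocea and Smith [15] give nearly linear-time Lipschitz extensions of weighted edge sums. Qiu et al. [13] accelerate join queries by sampling, at the cost of sampling error.

Theorem 2 adapts threshold rounding [17] and randomized rounding [18] for covering problems, with a shared random scale. The solver uses the admission rule of [19] and the multiplicative weights approach to packing [20].

## 8 Conclusion

For every fixed positive query, error governed by global empirical sensitivity is achievable with pure differential privacy in nearly linear time. For DNF annotations of unbounded width, a gap remains between the lower bound $\Omega(\log L)$ and our factor $\kappa=O(\log^2L)$. We have not optimized the constants or evaluated the mechanism experimentally.

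## Appendix A: Proofs

### Proof of Lemma 1

(a) Monotonicity is immediate, and $y=0$ gives $X(\tau)\le F(P)$.

Witnesses are integer vectors, so capping the coordinates of $y$ at 1 does not change $\Psi$. We may therefore minimize over the unit cube. Let relation 2 be obtained from relation 1 by adding $p$. If $y_p=1$, every witness containing $p$ costs at least 1. The other witnesses are those of $R_2(t)_{|p\to\mathrm{False}}$. Hence, for $y_p\le1$,
$$\Psi_2(y,y_p)\ge\Psi_2(y,1)=\Psi_1(y).$$
It follows that $X_1(\tau)\le X_2(\tau)\le X_1(\tau)+\tau$.

(b) Monotonicity is immediate. We have
$$F(P)-\Psi(y)=\sum_tq(t)\min\{1,\lambda_t(y)\}.\tag{1}$$
Replacing $y$ by $y/c$ decreases each term by a factor of at most $c$.

(c) Consider $F(P)-\Psi(y)-\tau|y|$. If $|y|\le r$, it is at most $g(r)\le\tau r$. If $|y|>r$, it is at most $g(|y|)-\tau|y|\le0$, by (b).

(d) Let $y$ attain $X(3\tau)$. Then $X(2\tau)\le X(3\tau)-\tau|y|$, so $|y|\le r$. Consequently $F(P)-X(3\tau)\le F(P)-\Psi(y)\le g(r)$. Using the same $y$ at the threshold $3\tau(1+1/r)$ increases the objective by $3\tau|y|/r\le3\tau$. ∎

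### Proof of Lemmas 2 and 3

Fix $i$, and write $\tau=\tau_i$. For $\nu\ge0$, let $Z_\nu=(X(b_\nu)-X(a_\nu))/\tau$, and let $Q_\nu$ be the left side of the test divided by $\tau$. The windows are nested, and
$$\tau\le a_\nu<2\tau,\qquad3\tau<b_\nu\le4\tau.$$
So $Z_\nu$ is nonincreasing in $\nu$, and Definition 2 gives
$$Z_{\nu+1}-4\le Q_\nu\le Z_\nu+2.\tag{2}$$

Suppose the test passes at $\nu$. Then $Z_{\nu+1}\le\nu+4$. Every window contains $[2\tau,3\tau]$, which proves Lemma 3(a).

Let primes denote a neighbor. By Lemma 1(a), $X(a_\nu)$ and $X(b_\nu)$ move in the same direction, each by at most $4\tau$. Thus $|Z'_\nu-Z_\nu|\le4$ for all $\nu$, and
$$Q'_{\nu+10}\le Z'_{\nu+1}+2\le Z_{\nu+1}+6\le\nu+10.$$
This proves Lemma 2.

Under the hypotheses of Lemma 3(b), Lemma 1(c) gives $Z_\nu\le(F(P)-X(\tau))/\tau\le r$. By (2), $Q_\nu\le r+2\le\nu$. ∎

### Proof of Theorem 1

Fix $J$ with $\tau_J\ge g(1)$. By Lemma 3(b) with $r=1$,
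$$\mathrm{Test}_i(\nu)\text{ passes whenever }i\ge J\text{ and }\nu\ge3.\tag{3}$$
Since $\rho_i\to\infty$, the scan terminates. Lemma 3(a), Lemma 1(d) with $r=\nu_I+4$, and Definition 2 show that every execution satisfies
$$|X^*-X(3\tau_I)|\le3\tau_I,\qquad0\le F(P)-X(3\tau_I)\le g(\nu_I+4).\tag{4}$$

*Privacy.* Fix two neighbors, and a vector $(\xi_0,\dots,\xi_i)$ for which the scan on the first stops at $i$. On the second, use the vector obtained by adding 10 to $\xi_0$ and 20 to $\xi_i$.

For $j<i$, the new argument is $\nu_j-10$. That test fails, since otherwise Lemma 2 would make $\mathrm{Test}_j(\nu_j)$ pass on the first relation. At $i$, the new argument is $\nu_i+10$, and the test passes by Lemma 2. So the second scan also stops at $i$.

This map of noise vectors is injective, and it decreases probabilities by the factor $e^{30\alpha}=e^{\epsilon/2}$. By (4) and Lemma 1(a), the two values of $X^*$ differ by at most $9\tau_i$. The two conditional output densities are therefore within a factor $e^{\epsilon/2}$ at every point. Summing over $i$ and the noise vectors proves privacy.

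*Accuracy.* We have $\Pr[\xi_i>x]\le e^{-\alpha x}$ for $x\ge0$. Consider the events
$$\xi_0\le\rho_1/2,\qquad\xi_i\le\rho_i\text{ for all }i\ge1,\qquad|Y|\le(18\tau_I/\epsilon)\ln(2/\beta).$$
Their failure probabilities are at most $\beta/4$, $\sum_i(\beta/(4i))^2\le\beta/4$ and $\beta/2$. Assume that all three hold.

Then $\rho_i/2\le\nu_i\le2\rho_i$ for all $i$. Since $\rho_1\ge240$, (3) gives $I\le J$. By (4) and Lemma 1(b),
$$F(P)-X(3\tau_I)\le g(3\rho_J)\le3g(\rho_J).$$
The remaining error is at most
$$3\tau_I+|Y|\le(3+0.15\rho_1)\tau_I\le\tau_I\rho_1/4.$$
If $I=1$, the last bound is $\theta\rho_1/4$. Otherwise let $r=\rho_{I-1}/4$. The test at $I-1$ failed although $\nu_{I-1}\ge r+2$, so Lemma 3(b) gives
$$g(\rho_J)\ge g(r)>\tau_{I-1}r\ge\tau_I\rho_1/8.$$
In this case the remaining error is at most $2g(\rho_J)$.

*Time.* Both solver calls in $\mathrm{Test}_i(\nu)$ have relative gap $(\sigma'-\sigma)/\sigma$ at least
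$$\frac{s_\nu-s_{\nu+1}}4=\frac{\rho_i}{4(\rho_i+\nu)(\rho_i+\nu+1)}.$$
Also $\nu_i\le\rho_i+\xi_i$. So iteration $i$, including the final call if the scan stops there, costs $O(W(\rho_i+\xi_i)^4/\rho_i^2)$.

The variable $\xi_i$ is independent of the event $I\ge i$, and $\mathbb E\xi_i^4=O(\alpha^{-4})=O(\rho_i^4)$. The expected time is therefore
$$O\Big(W\sum_i\rho_i^2\Pr[I\ge i]\Big).$$
For $i>J$, (3) gives $\Pr[I\ge i]\le\Pr[\xi_0>\rho_{i-1}-3]=O(i^{-2})$. Since $\rho_i=O(\rho_1\log(2i))$, the total is $O(WJ\rho_J^2)$. ∎

### Proof of Theorem 2

Fix $y\in[0,1]^P$ with $|y|\le r$. We bound the sum in (1). Let $v$ be uniform in $(0,1]$.

*Threshold rounding.* Put $T=\{p:y_p\ge v/d\}$, so that $\mathbb E|T|\le dr$. If $v\le\lambda_t(y)$, every witness $c$ of $R(t)$ has $\langle c,y\rangle\ge v$. As $|c|\le d$, its support meets $T$. Thus $T$ kills $R(t)$ with probability at least $\min\{1,\lambda_t(y)\}$. The sum in (1) is then at most $\overline{DS}(dr)\le d\,\overline{DS}(r)$.

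*Independent rounding at a random scale.* Put $b=2S\ln(2m)\ge1$. Given $v$, call $p$ *large* if $y_p\ge v/(2d)$. Form $T$ by including each large $p$ independently with probability $\min\{1,by_p/v\}$. A participant with $y_p=0$ is never included. For the others,
$$\Pr[p\in T]\le y_p+\int_{y_p}^{2dy_p}\frac{by_p}{v}\,\mathrm dv\le by_p\big(1+\ln(2d)\big)\le by_p\ln(6d).$$

Condition on a value $v\le\lambda_t(y)$, and let $c$ be a witness of $R(t)$. Participants that are not large contribute at most $v/2$ to $\langle c,y\rangle$. So the values $y_p$ of the large participants in the support of $c$ sum to at least $v/(2S)$. The probability that $T$ misses this support is at most $e^{-b/(2S)}=1/(2m)$. By a union bound over the witnesses, $T$ kills $R(t)$ with conditional probability at least $1/2$.

Overall, $T$ kills $R(t)$ with probability at least $\frac12\min\{1,\lambda_t(y)\}$. The sum in (1) is therefore at most
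$$2\,\overline{DS}\big(br\ln(6d)\big)\le4S\ln(2m)\ln(6d)\,\overline{DS}(r).$$

*The bound by $\widetilde{US}$.* Let $P_t=\{p:R(t)\not\sim R(t)_{|p\to\mathrm{False}}\}$. The value $\min\{1,\lambda_t(y)\}$ does not depend on coordinates outside $P_t$. Setting them to zero and choosing any witness gives
$$\min\{1,\lambda_t(y)\}\le S\sum_{p\in P_t}y_p.$$
Multiplying by $q(t)$ and summing gives $Sr\,\widetilde{US}$.

*Conjunctions.* Include each $p$ in $T$ independently with probability $y_p$. Then $T$ kills $R(t)$ with probability at least $1-e^{-\lambda_t(y)}\ge\frac12\min\{1,\lambda_t(y)\}$.

Let $k=\lceil r\rceil$, and split $T$ into at most $1+|T|/k$ parts of size at most $k$. A conjunction killed by $T$ is killed by one of the parts. So the expected weight killed is at most $(1+r/k)DS(k)\le2DS(k)$, and the sum in (1) is at most $4DS(k)$. ∎

### Proof of Theorem 3

*Upper bound.* A step that increases $z_p$ has $y_p\le\langle c,y\rangle<1$. Before that step, $\lfloor z_p/u\rfloor<N+(\ln n)/\zeta$, and the step adds at most $u$. So the final loads satisfy
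$$z_p\le u\big(N+(\ln n)/\zeta+2\big)\le(1+\zeta)Nu\le e^{4\zeta}\sigma\le\sigma'.\tag{5}$$
For any $y'\ge0$ and any witness $c$ of $R(t)$, we have $1\le(1-\lambda_t(y'))_++\langle c,y'\rangle$. Multiply this by the amount $x$ of each step and sum over the steps. Tuple $t$ spends at most $q(t)$ in total, so $V\le\Psi(y')+\sigma'|y'|$. Hence $V\le X(\sigma')$.

*Lower bound.* Define
$$\Phi_j(z)=\frac u{\zeta n}\sum_p\exp\big(\zeta(z_p/u-j)\big).$$
In round $j$, the unrounded price $\frac1n\exp(\zeta(z_p/u-j))$ lies in $[y_p,e^\zeta y_p]$. Also $e^a-1\le e^\zeta a$ for $a=\zeta xc_p/u\in[0,\zeta]$. Hence a step increases $\Phi_j$ by at most $e^{2\zeta}x\langle c,y\rangle$.

Let $z^j$ and $y^j$ be the loads and prices at the end of round $j$, with $z^0=0$. Let $x_t^j$ be the amount that tuple $t$ spends in round $j$. Prices do not decrease within a round, so every step for $t$ has $\langle c,y\rangle\le\min\{1,\lambda_t(y^j)\}$. Thus
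$$\Phi_j(z^j)-\Phi_j(z^{j-1})\le e^{2\zeta}\sum_tx_t^j\min\{1,\lambda_t(y^j)\}.$$
Using $1-e^{-\zeta}\ge\zeta e^{-\zeta}$, we also have
$$\Phi_j(z^j)-\Phi_{j+1}(z^j)\ge ue^{-\zeta}|y^j|=e^{2\zeta}\sigma|y^j|/N.$$
If $\lambda_t(y^j)<1$, then $t$ spent its whole budget, so $x_t^j=q(t)/N$. Combining these facts,
$$\sum_tx_t^j-e^{-2\zeta}\big(\Phi_{j+1}(z^j)-\Phi_j(z^{j-1})\big)\ge\frac{\Psi(y^j)+\sigma|y^j|}N\ge\frac{X(\sigma)}N.$$
Sum over $j$. The potentials telescope and are nonnegative, so
$$V\ge X(\sigma)-e^{-2\zeta}\Phi_1(0)=X(\sigma)-\frac\sigma{N\zeta}\ge X(\sigma)-\sigma.$$

*Time.* Store at each tree node the value of $\lambda$ for its subexpression. Recompute all values at the start of each round, in total time $O(NL)$.

Within a round, $y_p$ changes only when $\lfloor z_p/u\rfloor$ increases. By (5), this happens at most $2N$ times in the whole run. Each time, update the leaves labeled $p$ and their ancestors. These updates cost $O(NhL)$ in total.

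To find a cheapest witness $c$, descend into both children at $\wedge$ and into a cheaper child at $\vee$. This visits $O(h|c|)$ nodes, and no node twice.

A step with $x<u/S$ exhausts a budget, so such steps cost $O(NL)$ in total. Every other step adds $|c|u/S$ to $|z|$, which never exceeds $2Nun$. Their values $|c|$ therefore sum to at most $2SNn$.

The total time is $O(NhSL)$, and $N=O(\eta^{-2}\log L)$. ∎

### Proof of Theorem 4

Theorem 2 gives $g(1)\le\Delta\le\tau_J$, so Theorem 1 applies with this $J$ and the solver of Theorem 3. We have $\rho_J\le121\rho$, and hence $g(\rho_J)\le121g(\rho)$. Now bound $g(\rho)$ by Theorem 2. ∎

### Proof of Lemma 4

Let $k=\lfloor\ln(J/2)/\epsilon\rfloor\ge1$. For $J<j\le2J$, let relation $j$ have $k$ participants, each the sole annotation of $4^j$ tuples. Its answer is $k4^j$, and $\widetilde{GS}=4^j$.

If the lemma fails, the output on relation $j$ lies in $(k4^j/2,\,3k4^j/2)$ with probability greater than $1/2$, for every $j$. These $J$ intervals are disjoint. Each relation is $k$ withdrawals away from the empty one. On the empty relation, each interval then has probability greater than $e^{-k\epsilon}/2\ge1/J$, a contradiction. ∎

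### Proof of Theorem 5

Let $E$ be a positive expression of length $\ell$ without constants, and let $k\ge1$ be an integer. Consider the problem of distinguishing two cases:

- **Yes:** some set of size at most $k$ kills $E$.
- **No:** no set of size at most $k\Gamma_0(\ell)$ kills $E$.

We use two published results. For DNF expressions this is the gap version of hitting set, or equivalently set cover. It is NP-hard with $\Gamma_0(\ell)=c_0\ln\ell$, for an absolute constant $c_0>0$ [21]. For general expressions, exchanging $\wedge$ and $\vee$ turns it into minimum monotone satisfying assignment. This is NP-hard with $\Gamma_0(\ell)=2^{(\log\ell)^{1-\gamma'}}$, for every fixed $0<\gamma'<1$ [22].

Let $P$ be the set of variables of $E$, let $n=|P|$, and put $M=\lfloor k\Gamma_0(\ell)\rfloor$. We take $\ell$ large, so $M$ is large too. We may assume $M<n$, since $P$ kills $E$.

*Construction.* Put $a=2\lceil\log_2n\rceil$ and $N=4M^2$. Form $N$ groups of $a$ random blocks each. Every block contains every participant independently with probability $3/M$.

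For each group and each integer $j$ with $a/2<j\le a$, create a tuple of weight $w=M/(6Na)$. Its expression states that $E$ holds and that at least $j$ blocks of the group have all their members present. The latter condition has a DNF with at most $2^a\le4n^2$ clauses.

The relation has size $L=\ell^{O(1)}$. If $E$ is in DNF, the whole relation can be written in DNF within such a bound. The true answer is $wNa/2=M/12$.

With probability $1-o(1)$, the following two properties hold.

(i) Each participant lies in at most $6Na/M$ blocks.

(ii) For every set $T$ of size $M$, at most $N/M=4M$ groups have more than $a/2$ blocks disjoint from $T$.

For (i), the mean is $3Na/M=12Ma$. A Chernoff bound and a union bound give failure probability at most $ne^{-4Ma}$.

For (ii), a block avoids $T$ with probability at most $e^{-3}$. So a group has more than $a/2$ such blocks with probability at most $2^ae^{-3a/2}\le2^{-a}\le n^{-2}$. The failure probability is at most
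$$n^M\binom{4M^2}{4M}n^{-8M}\le n^M(eM)^{4M}n^{-8M}\le(e^4/n^3)^M.$$

*No instances have $\widetilde{GS}\le1$ when (i) and (ii) hold.* Let $p\in A\subseteq P$.

Suppose first that $E$ is true on $A\setminus\{p\}$. When $p$ withdraws, each group loses at most as many tuples as it has blocks containing $p$. By (i), the loss is at most $6wNa/M=1$.

Otherwise $(P\setminus A)\cup\{p\}$ kills $E$, so $|P\setminus A|\ge M$. By (ii), $F(A)\le w(N/M)(a/2)=1/12$, which also bounds the loss.

*Distinguishing the cases.* Suppose a mechanism has overhead $\Gamma$. For large $\ell$, we have $k\Gamma(L)<M/24$. In (a) this holds once $c$ is a small enough absolute constant, and in (b) it holds with $\gamma'=\gamma/2$. Run the mechanism with $\epsilon=1/k$.

On a No instance, the output exceeds $M/24$ with probability at least $0.9-o(1)$.

On a Yes instance, at most $k$ withdrawals lead to a relation with no tuples, and these withdrawals preserve DNF. That relation has answer 0 and $\widetilde{GS}=0$, so its output exceeds $M/24$ with probability at most $0.1$. By privacy, the corresponding probability on the constructed relation is at most $0.1e<0.28$.

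Stopping the mechanism after 100 times its expected time bound changes these probabilities by at most $0.01$. We obtain a bounded-error polynomial-time algorithm for an NP-hard gap problem, and so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
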